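# Polynomial-time approximation of high-dimensional D-optimal design at every budget, for bounded costs or bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In budget-constrained D-optimal design, one selects vectors with heterogeneous costs to maximize the determinant of the information matrix. The known polynomial-time algorithms with constant ratios need a budget that could pay for $d$ copies of the most expensive experiment, where $d$ is the dimension. We remove this requirement for integer instances whose dimension exceeds a fixed power of $\epsilon^{-1}\log(nUB)$. Here $n$ is the number of candidates, $U$ bounds their entries, and $B$ is the budget. We give two $(1/e-\epsilon)$-approximation algorithms that never exceed the budget and apply with or without repetition. The first is deterministic and runs in polynomial time when the costs and budget are polynomially bounded. The second is randomized and, for fixed $\epsilon$, runs in polynomial time when the entries are polynomially bounded, with costs written in binary. Up to $\epsilon$, the ratio equals the best constant known under a general cardinality constraint.

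## 1 Introduction

An experimenter who plans to fit a linear model can often choose which observations to collect. The D-optimality criterion ranks the choices by the volume of the resulting confidence ellipsoid (Pukelsheim 2006). When observations have different prices, the choice is subject to a knapsack constraint, and it matters most when money is scarce.

Let $v_1,\dots,v_n\in\mathbb Z^d$ be the candidate experiments, with entries of absolute value at most $U$. Let the costs $c_i$ and the budget $B$ be positive integers. The problem is

$$\max_S\Big\{\Big[\det\sum_{i\in S}v_iv_i^\top\Big]^{1/d}:\ \sum_{i\in S}c_i\le B\Big\},\tag{1}$$

where $S$ is a subset of $[n]$ (*without repetition*) or a multiset (*with repetition*). We assume that the optimal value is positive. An $\alpha$-approximation is a feasible $S$ whose value is at least $\alpha$ times the optimum.

With equal costs, a $1/e$-approximation is available at every budget (Nikolov 2015, Singh & Xie 2020). With unequal costs, the algorithms of Lau & Zhou (2022) and Wang, Xie & Ryzhov (2024) need $B$ to be at least $d\,c_{\max}$, where $c_{\max}=\max_ic_i$. In that range, any $d$ experiments are affordable together. Below it, one unit of budget can change the optimum by an arbitrarily large factor, and the continuous relaxation on which those algorithms rest has an unbounded gap.

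We show that the ratio $1/e$ survives at every budget in high dimension. Put $H=\lceil\log(3nUB)\rceil$. Our results assume

$$d\ \ge\ (CH/\epsilon)^{28},\tag{2}$$

where $C$ is an absolute constant. For fixed $\epsilon$ and large $d$, this allows $n$, $U$ and $B$ to be as large as $\exp(d^{1/29})$. It places no lower bound on the budget.

Under (2), we give two "price and round" algorithms, PR-C for bounded costs and PR-E for bounded entries. Table 1 compares them with earlier work.

**Table 1.** Here $|I|$ is the binary input length, and $p>q$ are the rounding parameters of Wang et al. (2024). SA-W selects at most $B/c_{\max}$ distinct vectors, so it needs $B\ge d\,c_{\max}$ to return a nonsingular design.

| Algorithm | Ratio | Threshold for $B$ | Other condition | Time |
|---|---|---|---|---|
| RE (Lau & Zhou 2022) | $1-O(\epsilon)$ | $2dc_{\max}/\epsilon$ | no repetition | polynomial |
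| LS-W, LS-WO (Wang et al. 2024) | $q/p-\epsilon$ | at least $dc_{\max}/\epsilon$ | none | polynomial |
| SA-W (Wang et al. 2024) | $(q/p-\epsilon)/e$ | at least $dc_{\max}$ | repetition | polynomial |
| SA-WO (Wang et al. 2024) | $1-\epsilon$ | at least $4dc_{\max}/\epsilon$ | no repetition | polynomial |
| PR-C (Theorem 1) | $1/e-\epsilon$ | none | (2) | $(\lvert I\rvert B)^{O(1)}$ |
| PR-E (Theorem 2) | $1/e-\epsilon$ | none | (2) | $(\lvert I\rvert U)^{O(1/\epsilon)}$ |

The exponent in (2) has not been optimized, and the results are asymptotic. When (2) fails, we obtain only the trivial bound that any nonsingular feasible design is within an additive $O((H/\epsilon)^{29})$ of the optimal log-determinant.

The main new element is a comparison between budgets and prices. Replacing the budget by a price makes the relaxation concave, but it can change the optimal value by an unbounded factor. We prove that a suitable price nevertheless finds good *sampling weights*. To do so, we weight the feasible bases with a smooth barrier. Then, outside a part of small rank, the resulting distribution behaves like independent determinantal distributions on narrow ranges of cost. The exceptional part may account for most of the objective value, but the rounding step can recover it at small loss.

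Two further ideas handle binary costs. A volume argument limits how a good design can be distributed among widely separated cost levels. A second, randomly perturbed determinant then gives a computable lower bound on the total weight of the feasible bases.

Section 2 discusses related work. Section 3 reduces (1) to a problem about bases. Sections 4 and 5 study PR-C and PR-E, and Section 6 concludes. Three technical proofs are in the Appendix.

## 2 Literature review

For equal costs, Nikolov (2015) obtained the ratio $1/e$ for designs of size $d$, and Singh & Xie (2020) obtained it for all sizes. Madan et al. (2019) analyzed local search for large designs. Some constant loss is unavoidable unless $\mathrm P=\mathrm{NP}$ (Di Summa et al. 2015). Constant ratios are now also known under partition constraints (Sun & Vondrák 2026) and general matroid constraints (Bansal et al. 2026, Laddha 2026). A knapsack constraint does not define a matroid, so those results do not cover (1).

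The closest works on (1) are Lau & Zhou (2022), who round the continuous relaxation by randomized exchanges, and Wang et al. (2024), who use exchanges of equal-cost packs and sampling conditioned on feasibility. Their best ratios exceed ours at large budgets. Horel et al. (2014) approximate a regularized log-determinant multiplicatively. Such a guarantee, like those for submodular knapsack problems (Sviridenko 2004), gives no constant ratio for (1).

Celis et al. (2017) showed that determinants can be summed exactly over the bases of bounded cost by interpolation, in time polynomial in $B$. Used directly, this gives a ratio of order $d/n$. We use their method as a subroutine. Coefficient extraction from the Cauchy–Binet formula for two matrices goes back to Camerini et al. (1992).

Lagrangian prices are standard for a *linear* objective over budgeted matroids (Ravi & Goemans 1996, Hassin & Levin 2004, Doron-Arad et al. 2026). We also borrow the shifted grid of Hochbaum & Maass (1985), and we make a relaxation strictly concave with an exponent, as is done for Lewis weights (Cohen & Peng 2015). The comparison of budgets with prices is inspired by the equivalence of ensembles in statistical mechanics.

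## 3 From designs to bases

We allow experiment $i$ to contribute $m_iv_iv_i^\top$, with an integer weight $1\le m_i\le B$, and we discard experiments with $c_i>B$. It then suffices to treat designs without repetition. Indeed, repetition is modeled exactly by copies of experiment $i$ with weight $2^j$ and cost $2^jc_i\le B$. This changes $H$ by at most a constant factor.

Let $V$ have columns $v_i$. A *basis* is a $d$-set $T$ with $\det V_T\ne0$. Write $y^T=\prod_{i\in T}y_i$ and $a_T=m^T(\det V_T)^2$. By the Cauchy–Binet formula,

$$D(S):=\det\sum_{i\in S}m_iv_iv_i^\top=\sum_{T\subseteq S,\ |T|=d}a_T .$$

Let $\mathrm{OPT}$ be the largest feasible value of $D$. Every basis has $a_T\ge1$, and $\sum_Ta_T\le(nU^2B)^d$.

From now on, $1/\epsilon$ is a sufficiently large integer and $d\ge(H/\epsilon)^{28}$. All constants in $O(\cdot)$ are absolute. We will find a feasible $S$ with $D(S)\ge e^{-d-O(\epsilon d)}\mathrm{OPT}$. Rescaling $\epsilon$ then gives the stated results.

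### 3.1 Splitting the budget

We set aside a reserve $\rho$ for the experiments outside a basis, leaving $b=B-\rho$ for the basis. The reserve is taken from the set $\mathcal R$ consisting of $0$ and the numbers $\lceil(1+\epsilon)^j\rceil\le B$, $j\ge0$. Define the polytope

$$K_\rho=\Big\{x+r:\ x_i\ge\tfrac1n,\ \ \sum_ix_i\le d+1,\ \ r\in[0,1]^n,\ \ c^\top r\le(1-\epsilon)\rho\Big\}.$$

It lies in the box $\mathcal U=[1/n,d+2]^n$.

**Lemma 1.** For some $\rho\in\mathcal R$ and $y^*\in K_\rho$,
$$\sum_{T:\,c(T)\le b}a_T(y^*)^T\ge e^{-O(\epsilon d)}\mathrm{OPT}.$$

*Proof.* Let $S^*$ be optimal. Each basis $T\subseteq S^*$ has a reserve $\rho\in\mathcal R$ with $\rho\le c(S^*\setminus T)\le(1+\epsilon)\rho$. For one reserve, the corresponding bases have total weight at least $\mathrm{OPT}/|\mathcal R|$. All of them cost at most $b$.

Let $T_0$ be one of these bases. Take $x=\mathbf 1_{T_0}+\frac1n\mathbf 1$ and $r=(1-2\epsilon)\mathbf 1_{S^*\setminus T_0}$. Then $y^*=x+r$ lies in $K_\rho$ and is at least $1-2\epsilon$ on $S^*$. □

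### 3.2 Rounding

A *surrogate* is a polynomial $\tilde p(y)=\sum_{|T|=d}\tilde a_Ty^T$ with $\tilde a_T\le a_T\mathbf 1\{c(T)\le b\}$ for all $T$. Its coefficients may be negative. The next lemma is the only step that loses the factor $e^d$.

**Lemma 2.** Suppose that a surrogate $\tilde p$ can be evaluated exactly at rational points. Given rational $y=x+r\in K_\rho$ with $\tilde p(y)>0$, one can find, in polynomial time and with polynomially many evaluations, a set $S$ such that
$$c(S)\le B,\qquad D(S)\ge\tfrac\epsilon2\,e^{-d-1}\,\tilde p(y).$$

*Proof.* Put $c_i'=\min\{\lceil2nc_i/(\epsilon\rho)\rceil,\ 2n/\epsilon+1\}$, taking the second value if $\rho=0$. Call $J$ *light* if $c'(J)\le2n/\epsilon$. Light sets cost at most $\rho$, and sets of cost at most $(1-\epsilon/2)\rho$ are light. By Markov's inequality, a set containing each $i$ independently with probability $r_i$ is light with probability at least $\epsilon/2$.

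For nonnegative triples $w_i=(w_{i0},w_{i1},w_{i2})$, define

$$\Psi(w)=\sum_T\sum_{J\text{ light}}\tilde a_T\prod_{i\notin T\cup J}w_{i0}\prod_{i\in J\setminus T}w_{i1}\prod_{i\in T\cap J}w_{i2}r_i\prod_{i\in T\setminus J}w_{i2}(1-r_i).$$

At $w_i=(1-r_i,r_i,y_i)$, this equals $\tilde p(y)$ times the probability of being light. The function $\Psi$ is linear in each triple, and
$$(1-r_i,r_i,y_i)=(1-r_i)(1,0,0)+r_i(0,1,1)+x_i(0,0,1).$$
So one of the three triples on the right can replace $w_i$ while retaining a fraction $1/(1+x_i)$ of $\Psi$. Doing this for every $i$ leaves $\Psi\ge\frac\epsilon2e^{-d-1}\tilde p(y)$.

Let $S=\{i:w_i\ne(1,0,0)\}$. Every nonzero term now has $T\cup J=S$. Some term is positive, and for that term $c(S)\le c(T)+c(J)\le B$. For fixed $T$, the multipliers of $\tilde a_T$ sum to at most one. Hence $\Psi\le D(S)$.

To compute $\Psi$, put $A_i=\eta+w_{i0}+w_{i1}z^{c_i'}$ and $A_i'=w_{i2}(1-r_i+r_iz^{c_i'})$. The expression $\tilde p\big((A_i'/A_i)_i\big)\prod_iA_i$ is a polynomial of polynomial degree in $(\eta,z)$, which we interpolate from positive arguments. Then $\Psi$ is the sum of its coefficients of $\eta^0z^j$ for $j\le2n/\epsilon$. □

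It remains to find $y\in K_\rho$ at which the budget-truncated sum in Lemma 1 is large. That sum is not log-concave in general, and the usual relaxation does not estimate it.

**Example 1.** Let $e_1,e_2$ cost $1$, let $Ue_1,Ue_2$ cost $3$, and let $B=4$. For $U\ge2$, the optimal determinant is $U^2$. The continuous relaxation puts weight $2/3$ on each long vector and attains $4U^4/9$. □

## 4 Bounded costs (PR-C)

Section 4.1 states the algorithm. Section 4.2 introduces the distribution used in its analysis, and Section 4.3 proves the guarantee.

### 4.1 The algorithm

*Parameters.* Put
$$\gamma=1-\epsilon/H,\qquad\zeta=\epsilon^3/H^4,\qquad\sigma=H^3/\zeta^6 .$$
Then $\sigma H\le\epsilon d$ and $\zeta d\ge1$. Write $y^\gamma$ for the coordinatewise power. For $y\in\mathcal U$, we have $y^\gamma\in\mathcal U$ and
$$(y^\gamma)^T=e^{\pm O(\epsilon d)}\,y^T.\tag{3}$$

*Settings.* Let $\mathcal T$ consist of the powers of $1+d^{-2}$ in $[1,2B+2]$. A *setting* is a triple $(\ell,t,o)$ in which $\ell\ge1$ is a power of two, $t\in\mathcal T$, $\sigma/3\le\ell/t\le2d^4$, and $o\in\{0,\dots,1/\zeta-1\}$. There are polynomially many settings. Each determines a price and a width,
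$$\lambda=\frac{\ell}{t^2},\qquad h=\frac{H}{\zeta^2\lambda}.$$
Note that $h\le3\zeta^4t/H^2\le\ell$.

*Blocks.* The grid points $(j+o\zeta)h$, $j\in\mathbb Z$, divide the line into half-open intervals. The $j$th *block* consists of the experiments whose costs lie in the $j$th interval.

*Concave program.* For a block $E$, consider the vectors $(f(v_i))_{i\in E}$, where $f$ ranges over the linear functionals that vanish on all earlier blocks. Let $L_0\subseteq\mathbb R^n$ be the direct sum of these spaces. It has dimension $d$. Let the rows of $F_0$ be a basis of $L_0$, and put
$$\Delta(u)=\operatorname{diag}\Big(\sqrt{m_iu_ie^{-\lambda c_i}}\Big),\qquad p_0(u)=\det\big(F_0\Delta(u)^2F_0^\top\big).$$
The program is
$$\max\{\log p_0(y^\gamma):\ y\in K_\rho\}.\tag{4}$$

Its objective is concave, because $\log p_0$ is concave and nondecreasing. Subtracting from each cost the least cost in its block changes $p_0$ only by a constant factor, and it leaves exponents of size at most $\lambda h\le d$. The ellipsoid method therefore solves (4) within additive error $1$ in polynomial time.

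**Algorithm 1 (PR-C).**

1. For each $\rho\in\mathcal R$ and each setting, solve (4) within additive error $1$, obtaining $y^0$.
2. Apply Lemma 2 to $y^0$ and $\tilde p(y)=\sum_{c(T)\le b}a_Ty^T$, provided that $\tilde p(y^0)>0$.
3. Return the best design found.

### 4.2 A barrier distribution

We carry out the analysis in a form that also serves Section 5. Define the *slack* $s(T)=b+1-c(T)$. An *exchange* replaces a basis $T$ by a basis $T-i+k$.

Let $\ell_0\ge1$ be a power of two. Suppose that, for the powers of two $\ell\ge\ell_0$, we have families $\mathcal G_\ell$ of bases with the following properties.

- **(G1)** $\mathcal G_\ell\subseteq\mathcal G_{2\ell}$.
- **(G2)** $\mathcal G_\ell$ is closed under exchanges with $|c_i-c_k|\le\ell$.
- **(G3)** For some $y^*\in K_\rho$, the bases $T\in\mathcal G_{\ell_0}$ with $s(T)\ge\ell_0/2$ satisfy $\sum_T a_T(y^*)^T\ge e^{-O(\epsilon d)}\mathrm{OPT}$.

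For PR-C, we take $\ell_0=1$ and let every $\mathcal G_\ell$ contain all bases. Then (G3) is Lemma 1.

For $s>0$, define
$$\beta(s)=\frac\ell s\Big(\frac st-1\Big)^2,\qquad\omega_{\ell,t}(s)=\ell^\sigma e^{-\ell/s-\beta(s)},$$
and put $\omega_{\ell,t}(s)=0$ for $s\le0$. The factor $e^{-\ell/s}$ is a barrier, and $e^{-\beta(s)}$ keeps the slack near $t$. Since $-\ell/s=-\ell/t+\lambda(s-t)-\beta(s)$, we have, for $0<s\le B+1$,
$$\omega_{\ell,t}(s)\ \propto\ e^{\lambda s-2\beta(s)},\qquad\omega_{\ell,t}(s)\le(\sigma s)^\sigma\le e^{O(\epsilon d)}.\tag{5}$$

For $u\in\mathcal U$, let
$$Z(u,\ell,t)=\sum_{T\in\mathcal G_\ell}a_Tu^T\omega_{\ell,t}(s(T)),\qquad Z^*(u)=\max_{\ell\ge\ell_0,\ t\in\mathcal T}Z(u,\ell,t).$$
The maximum exists because $Z\to0$ uniformly as $\ell\to\infty$. Fix $u$ and a maximizing pair $(\ell,t)$. Let $\nu$ be the distribution on bases proportional to the terms of $Z(u,\ell,t)$.

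For a basis $T$, define the $n\times n$ matrix $P_T$ by $v_k=\sum_{i\in T}P_T(i,k)v_i$, with zero rows outside $T$. For $i\in T$ and $k\notin T$, Cramer's rule gives $|P_T(i,k)|=|\det V_{T-i+k}/\det V_T|$.

The first lemma says that, at a typical basis, every exchange that saves much money also loses much volume.

**Lemma 3.** We have $\sigma/3\le\ell/t\le2d^4$. For an absolute constant $C_0$, a basis drawn from $\nu$ satisfies the following with probability at least $1-4/n$:

(i) $|s(T)/t-1|\le C_0\zeta^3/H$;

(ii) $P_T(i,k)^2\le\exp\big(C_0H-0.9\lambda\min\{c_i-c_k,2h\}\big)$ whenever $c_i\ge c_k$.

Call a basis in the support of $\nu$ *good* if it satisfies (i) and (ii).

Let $\partial T$ consist of the members of $T$ whose costs are at distance less than $\zeta h$ from a grid point. An experiment has this property for at most two offsets $o$. We fix an offset with
$$\mathbb E_\nu|\partial T|\le2\zeta d,\tag{6}$$
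and call $(\ell,t,o)$ the *setting of* $u$.

Let $L_T$ be the row space of the block-diagonal part of $P_T$. It has dimension $d$. Its component on a block $E$ records the values on $E$ of the functionals that vanish on $T\setminus E$. That component therefore depends only on $T\setminus E$.

Let $\Pi_T(u')$ and $\Pi_0(u')$ be the orthogonal projections onto $L_T\Delta(u')$ and $L_0\Delta(u')$. Both are block diagonal. The following is our main structural result, where $\|\cdot\|_*$ is the trace norm.

**Lemma 4.** For every good $T$ and every $u'\in\mathcal U$,
$$\|\Pi_T(u')-\Pi_0(u')\|_*=O(|\partial T|+\zeta d).$$

Lemmas 3 and 4 are proved in Appendix A.1.

We next relate $\Pi_T(u)$ to the marginals $\tau_i=\nu(i\in T)$, using these facts from Lyons (2003, Sections 5–6).

- A subspace $L\subseteq\mathbb R^E$ defines a distribution $\mu_L$ on $(\dim L)$-subsets of $E$, proportional to the squared minors of a basis of $L$. Its marginals are the diagonal entries of the projection onto $L$.
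- Conditionally on containing $i$, the rest of a sample has law $\mu_{L\cap e_i^\perp}$.
- If $L'\subseteq L$, then a sample of $\mu_{L'}$ can be coupled to lie inside a sample of $\mu_L$.

In particular, $\mu_L$ and $\mu_L(\,\cdot\mid i\in T)$ can be coupled so that the samples differ by at most one exchange.

**Lemma 5.** For every $i$, we have $\mathbb E_\nu\big[\mathbf 1\{T\text{ good}\}\,\Pi_T(u)_{ii}\big]\le e^{O(\zeta)}\tau_i$.

*Proof.* We have $\beta'(s)=\lambda(1-t^2/s^2)$ and $\lambda h=H/\zeta^2$. Lemma 3(i) and $h/t\le3\zeta^4/H^2$ therefore give
$$T\text{ good},\ \ |s'-s(T)|\le h\quad\Longrightarrow\quad s'>0,\ \ |\beta(s')-\beta(s(T))|=O(\zeta).\tag{7}$$

Let $E$ be the block of $i$, and condition on $T\setminus E$. All ways of completing this set inside $E$ are connected by exchanges within $E$, so they lie in $\mathcal G_\ell$ by (G2). By (5), the conditional law is proportional to $\mu\cdot\chi$. Here $\mu$ is the determinantal distribution of the $E$-component of $L_T\Delta(u)$, and $\chi(T)=e^{-2\beta(s(T))}\mathbf 1\{s(T)>0\}$.

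If $\mu(i\in T)=0$, there is nothing to prove. Otherwise, couple $T\sim\mu$ and $T'\sim\mu(\,\cdot\mid i\in T)$ within one exchange. By (7),
$$\Pi_T(u)_{ii}\,\mathbb E_\mu[\chi\mathbf 1\{\text{good}\}]\le e^{O(\zeta)}\mu(i\in T)\,\mathbb E\chi(T')=e^{O(\zeta)}\mathbb E_\mu[\chi\mathbf 1\{i\in T\}].$$
Divide by $\mathbb E_\mu\chi$ and average over $T\setminus E$. □

### 4.3 Approximation guarantee

**Proposition 1.** Assume (G1)–(G3). There is a setting for which every solution $y^0$ of (4) with additive error at most $1$ satisfies
$$Z^*\big((y^0)^\gamma\big)\ge e^{-O(\epsilon d)}\mathrm{OPT}.$$

*Proof.* *Step 1: Choosing the setting.* Let $y$ maximize $Z^*(y^\gamma)$ over $K_\rho$, and put $u=y^\gamma$. Each basis in (G3) has $\omega_{\ell_0,t}(s(T))\ge e^{-3}$ for some $t\in\mathcal T$. With (3), this gives $Z^*(u)\ge e^{-O(\epsilon d)}\mathrm{OPT}$.

Use the setting of $u$. Put $u^0=(y^0)^\gamma$ and $q_i=y_i^0/y_i$. The point $y$ also maximizes $Z(y^\gamma,\ell,t)$ over the convex set $K_\rho$. Differentiating toward $y^0$ gives
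$$\sum_i\tau_iq_i\le d.\tag{8}$$

*Step 2: Using the optimality of $y^0$.* Define $p_T$ from $L_T$ as $p_0$ was defined from $L_0$. Then $\partial\log p_T/\partial\log u_i=\Pi_T(u)_{ii}$, and the same holds for $p_0$. Integrate along the segment from $\log u$ to $\log u^0$, on which each coordinate changes by $O(H)$. For good $T$, Lemma 4 gives
$$\log\frac{p_T(u^0)}{p_T(u)}\ \ge\ \log\frac{p_0(u^0)}{p_0(u)}-O\big(H(|\partial T|+\zeta d)\big).$$

The first term on the right is at least $-1$. By concavity of $\log p_T$, the left side is at most $\sum_i\Pi_T(u)_{ii}q_i^\gamma-d$. Taking expectations over good $T$, and using (6) and Lemma 5, we obtain
$$\sum_i\tau_iq_i^\gamma\ge d-O(\zeta Hd).\tag{9}$$

*Step 3: Comparing the weights.* The function $\gamma q+1-\gamma-q^\gamma$ is nonnegative, and it is at least $\gamma(1-\gamma)(1-q)^2/2$ for $q\le1$. Thus (8) and (9) imply $\sum_i\tau_i(1-q_i)_+^2=O(\zeta H^2d/\epsilon)$. By the Cauchy–Schwarz inequality,
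$$\sum_i\tau_i(1-q_i)_+=O(\epsilon d/H).$$

Since $q_i\ge e^{-O(H)}$, we have $\log q_i\ge-O(H)(1-q_i)_+$. Jensen's inequality now gives
$$\log\frac{Z(u^0,\ell,t)}{Z(u,\ell,t)}\ge\gamma\sum_i\tau_i\log q_i\ge-O(\epsilon d).\qquad\square$$

**Theorem 1.** Under (2), PR-C is a deterministic $(1/e-\epsilon)$-approximation for (1), with or without repetition, at every budget. Its running time is $(|I|B)^{O(1)}$, with an exponent independent of $\epsilon$.

*Proof.* Take $\rho$ from Lemma 1 and the setting from Proposition 1. By (3) and (5),
$$\sum_{c(T)\le b}a_T(y^0)^T\ge e^{-O(\epsilon d)}\mathrm{OPT}.$$
Lemma 2 returns a feasible $S$ with $D(S)\ge e^{-d-O(\epsilon d)}\mathrm{OPT}$.

The surrogate is the sum of the coefficients of $z^0,\dots,z^b$ in $\det\sum_iy_iz^{c_i}m_iv_iv_i^\top$. This polynomial has degree at most $dB$, so it can be interpolated in the stated time. Finally, $1/\epsilon\le d$. □

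## 5 Bounded entries (PR-E)

When the costs are written in binary, the interpolation in Theorem 1 is too expensive. Section 5.1 fixes how many basis vectors come from each cluster of costs. After that, only polynomially many cost levels need to be distinguished. Section 5.2 constructs a surrogate that enforces these counts.

### 5.1 A short list of profiles

Sort the experiments by cost, and cut wherever two consecutive costs differ by more than $\ell$. The pieces $C_1,C_2,\dots$ are the *$\ell$-clusters*. Costs within a cluster differ by at most $n\ell$. The *$\ell$-profile* of $T$ is the sequence $(|T\cap C_j|)_j$.

Put $\theta=2^{\lceil\epsilon d\rceil}$. Call the exchange from $T$ to $T-i+k$ *mild* if $P_T(i,k)^2\ge1/(n^2\theta)$.

**Lemma 6.** For each $\ell$, one can compute a list of $(nU)^{O(1/\epsilon)}$ profiles, in time polynomial in the input and list sizes, with the following property. The list contains the profile of every basis that has no mild exchange into an earlier $\ell$-cluster.

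*Proof.* Let $W_j$ be the span of the clusters before $C_j$, and let $d_j=\dim W_{j+1}-\dim W_j$. On the space $N_j=\{\alpha\in\mathbb R^{C_j}:V\alpha\in W_j\}$, define the quadratic form
$$Q_j(\alpha)=\min\{\|\eta\|^2:\ V\eta=V\alpha,\ \eta\text{ supported on earlier clusters}\}.$$
Let $k_j$ be the number of its eigenvalues above $\theta$. This number is computable by rational linear algebra.

*Surpluses.* Suppose that $|T\cap C_j|>d_j+k_j$. The vectors in $N_j$ supported on $T$ then form a space of dimension greater than $k_j$. So this space contains a unit vector $\alpha$ with $Q_j(\alpha)\le\theta$.

Choose $i$ with $|\alpha_i|\ge n^{-1/2}$, and let $\eta$ attain the minimum. Then $\alpha_i=\sum_kP_T(i,k)\eta_k$ and $\|\eta\|_1\le\sqrt{n\theta}$. Hence some $k$ in an earlier cluster gives a mild exchange. The bases in the statement therefore satisfy $|T\cap C_j|\le d_j+k_j$.

*A volume bound.* Let $X_j$ be the sum of $v_iv_i^\top$ over the clusters before $C_j$. Split $\mathbb R^{C_j}$ into $N_j$ and its orthogonal complement. Adding the first part multiplies the determinant of $X_j$ on $W_j$ by $\det(I+Q_j)$. Adding the second multiplies it by the determinant, on $W_{j+1}\cap W_j^\perp$, of the information matrix of the projected vectors of $C_j$. Multiplying over $j$ and applying the Cauchy–Binet formula gives
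$$\prod_j\det(I+Q_j)=\frac{\sum_T(\det V_T)^2}{\sum_{T\text{ of profile }(d_j)}(\det V_T)^2}\le(nU^2)^d.\tag{10}$$
Here we used that the denominator is a positive integer. It follows that $\sum_jk_j=O(\log(nU)/\epsilon)$.

*Deficits.* Apply the same argument, with the clusters in reverse order, to a matrix whose rows form a basis of $\ker V$. Its maximal minors are, up to signs and a common factor, the complementary minors of $V$. Its bases are thus the complements of ours, its rank increments are $|C_j|-d_j$, and the ratio in (10) is unchanged. We obtain integers $k_j'$ with $|T\cap C_j|\ge d_j-k_j'$ and $\sum_jk_j'=O(\log(nU)/\epsilon)$.

At most $\prod_j(1+k_j+k_j')\le2^{\sum_j(k_j+k_j')}$ profiles satisfy both bounds. □

Given an $\ell_0$-profile $g$, let $\mathcal G_\ell$ consist of the bases whose $\ell$-profile is obtained from $g$ by merging clusters. These families satisfy (G1) and (G2).

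**Proposition 2.** For $\rho$ as in Lemma 1, property (G3) holds for some power of two $\ell_0\le2B$ and some $g$ in the list for $\ell_0$.

*Proof.* Consider a basis $T$ with $c(T)\le b$. Let $\ell_0\ge1$ be the least power of two that is at least the saving $c_i-c_k$ of every mild exchange. The $\ell_0$-profile of $T$ is in the list.

If $\ell_0=1$, put $\tilde T=T$. Otherwise, let $\tilde T$ result from the mild exchange with the largest saving. In either case, $\tilde T$ has the same $\ell_0$-profile as $T$, and
$$s(\tilde T)\ge\ell_0/2,\qquad a_{\tilde T}(y^*)^{\tilde T}\ge e^{-O(\epsilon d)}a_T(y^*)^T.$$

Each $\tilde T$ arises from at most $n^2+1$ bases. There are $e^{O(H/\epsilon)}\le e^{O(\epsilon d)}$ pairs $(\ell_0,g)$. The claim follows from Lemma 1 by averaging over these pairs. □

### 5.2 A computable surrogate

Fix $y\in K_\rho$, put $u=y^\gamma$, and fix a setting with $\ell\ge\ell_0$. Write $g_C$ for the number of basis vectors prescribed in the $\ell$-cluster $C$. Every block lies inside one such cluster.

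*Cost levels.* Round each $c_i$ up to a multiple $\hat c_i$ of $\zeta/(\lambda d)$. On the sets with the prescribed profile, $\hat c(T)$ takes $n^{O(1)}$ values, because $\lambda\ell\le4d^8$. We call these values *levels*.

*Test matrix.* Choose an orthonormal basis $f_1,\dots,f_d$ of $L_0\Delta(u)$, with each vector supported in one block. Form a $d\times n$ matrix $F$ with $g_C$ rows assigned to each cluster $C$. Fill as many of these rows as possible with distinct $f_j$ supported in $C$, and leave the others zero.

Let $\Xi$ be another $d\times n$ matrix. In a row assigned to $C$, its entries in the columns of $C$ are independent and uniform on $\{1,\dots,4d\}$. All its other entries are zero.

Put $z_0=1/(4d^2n)$ and $\mathcal Z=\{jz_0/d^2:j\in\mathbb Z,\ |j|\le d^2\}$. For $z\in\mathcal Z$, let
$$\Phi=(F+z\Xi)\operatorname{diag}\big(\sqrt{m_iu_i}/y_i\big),$$
rounded to polynomially many bits with its zeros preserved. Only sets with the prescribed profile can have $\det\Phi_T\ne0$.

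*Surrogate.* For a level $\kappa<b+1$ and a rational $\alpha$, define
$$\tilde a_T=\mathbf 1\{\hat c(T)=\kappa\}\Big(2\alpha\det\Phi_T\det V_T-\alpha^2\frac{(\det\Phi_T)^2}{m^T}\Big).\tag{11}$$
Completing the square shows that the bracket is at most $a_T$. Also, $\hat c(T)<b+1$ implies $c(T)\le b$. So (11) is a surrogate for every outcome of $\Xi$. We choose $\alpha$ to maximize $\tilde p(y)$.

To evaluate $\tilde p(w)$, let $n_i$ be the number of rounding units by which $\hat c_i$ exceeds the least rounded cost in its cluster. By the Cauchy–Binet formula, the two sums in (11) are coefficients of
$$\det\big(\Phi\operatorname{diag}(w_i\xi^{n_i})V^\top\big)\qquad\text{and}\qquad\det\big(\Phi\operatorname{diag}(w_i\xi^{n_i}/m_i)\Phi^\top\big).$$
Both have degree $n^{O(1)}$ in $\xi$, so evaluation takes polynomial time.

**Lemma 7.** Assume (G3), and use the setting of $u=y^\gamma$. With probability at least $3/4$, some $z\in\mathcal Z$ and some level $\kappa<b+1$ give
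$$\tilde p(y)\ge e^{-O(\epsilon d)}Z^*(u).$$

The proof is in Appendix A.2.

### 5.3 Approximation guarantee

**Algorithm 2 (PR-E).**

1. For each $\rho\in\mathcal R$ and each setting, solve (4) within additive error $1$, obtaining $y^0$.
2. For each power of two $\ell_0\le2B$, each listed profile $g$ with total $d$, and each second setting with $\ell\ge\ell_0$, construct $F$ from $y^0$ and draw $\Xi$.
3. For each $z\in\mathcal Z$ and each level $\kappa<b+1$, apply Lemma 2 to $y^0$ and (11), provided that $\tilde p(y^0)>0$.
4. Return the best among these designs and a minimum-cost basis.

**Theorem 2.** Under (2), PR-E runs in time $(|I|U)^{O(1/\epsilon)}$ and always returns a feasible design. With probability at least $3/4$, this design is a $(1/e-\epsilon)$-approximation for (1). This holds at every budget, with or without repetition.

*Proof.* The profile lists have total size $(|I|U)^{O(1/\epsilon)}$, and all other loops have polynomial length. Feasibility follows from Lemma 2.

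Choose $\rho,\ell_0,g$ by Proposition 2 and the first setting by Proposition 1. Then $Z^*((y^0)^\gamma)\ge e^{-O(\epsilon d)}\mathrm{OPT}$. Choose the setting of $(y^0)^\gamma$ as the second setting. By Lemmas 7 and 2, with probability at least $3/4$ the algorithm finds $S$ with $D(S)\ge e^{-d-O(\epsilon d)}\mathrm{OPT}$. □

One application is the design of networks with many spanning trees (Khosoussi et al. 2016). By the matrix-tree theorem, this is problem (1) with $U=1$.

**Corollary 1.** Fix $\epsilon>0$. Consider a simple graph on $d+1$ vertices with positive integer edge costs and a budget $B\le\exp(d^{1/29})$. In randomized polynomial time, one can find a subgraph of cost at most $B$ whose number of spanning trees is within a factor $(e+\epsilon)^d$ of the maximum.

*Proof.* Condition (2) holds for all sufficiently large $d$. The remaining graphs have bounded size. □

## 6 Conclusion

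In dimensions satisfying (2), heterogeneous costs do not force a weaker ratio than the $1/e$ known for equal costs, however tight the budget is. The running time is polynomial when either the costs or the entries are polynomially bounded. A concave program with a single price supplies the sampling weights, and the rounding step enforces the budget exactly.

Two cases are not covered. In dimensions below (2), the loss from the barrier may exceed $\epsilon d$. When both the costs and the entries are superpolynomial, neither algorithm has a polynomial time bound. We do not obtain a polynomial-time constant ratio in these cases.

## A Proofs

### A.1 Proofs from Section 4

*Proof of Lemma 3.* For a power of two $\ell'\ge\ell_0$, put
$$Y_{\ell'}=\sum_{T\in\mathcal G_{\ell'},\ s(T)>0}a_Tu^T(\ell')^\sigma e^{-\ell'/s(T)}.$$

*Step 1: A uniform upper bound.* We claim that
$$Y_{\ell'}\le e^{O(H)}Z^*(u).\tag{12}$$
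Any one basis from (G3) shows that $Z^*(u)\ge e^{-3}n^{-d}$.

If $\ell'/s(T)>d^4$, then $(\ell')^\sigma e^{-\ell'/s(T)}\le e^{-d^4/2}$, because $s(T)\le B+1$ and $\sigma H\le d$. Since $\sum_Ta_Tu^T\le e^{O(dH)}$, these terms total at most $Z^*(u)/n$.

For any other term, some $t'\in\mathcal T$ lies between $s(T)$ and $(1+d^{-2})s(T)$, and the corresponding value of $\beta$ is at most $1$. These terms total at most $e|\mathcal T|Z^*(u)$. This proves (12).

*Step 2: The slack.* By (12) and (G1),
$$\mathbb E_\nu e^{\beta(s(T))}=\frac{Y_\ell}{Z^*(u)}\le e^{O(H)},\qquad\mathbb E_\nu\big[2^\sigma e^{-\ell/s(T)}\big]\le\frac{Y_{2\ell}}{Z^*(u)}\le e^{O(H)}.$$
Markov's inequality and Step 1 show that, with probability at least $1-3/n$,
$$\beta(s(T))=O(H),\qquad\sigma/2\le\ell/s(T)\le d^4.\tag{13}$$
On this event, $(s(T)/t-1)^2=O(H/\sigma)$, which is (i). The bounds on $\ell/t$ follow.

*Step 3: Exchanges.* Fix $i\ne k$ with saving $\delta=c_i-c_k\ge0$, and put $\delta'=\min\{\delta,2h\}$. Let $\ell'$ be the least power of two that is at least $\max\{\ell,\delta\}$.

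Suppose that $T$ satisfies (13) and that $T'=T-i+k$ is a basis. Then $T'\in\mathcal G_{\ell'}$ by (G1) and (G2). We claim that
$$(\ell')^\sigma e^{-\ell'/s(T')}\ge e^{0.9\lambda\delta'}\,\omega_{\ell,t}(s(T)).$$
If $\ell'=\ell$, this follows from
$$\frac{\ell}{s(T)}-\frac{\ell}{s(T)+\delta'}=\frac{\ell\delta'}{s(T)(s(T)+\delta')}\ge0.9\lambda\delta'.$$
If $\ell'>\ell$, then $\ell'\le2s(T')$. The left side of the claim is then at least $e^{\sigma/2-2}\omega_{\ell,t}(s(T))$, and $\sigma/2-2\ge2\lambda h$.

Also, $a_{T'}u^{T'}\ge e^{-O(H)}P_T(i,k)^2a_Tu^T$, and the map $T\mapsto T'$ is injective. Hence (12) gives
$$\mathbb E_\nu\big[\mathbf 1\{(13)\}\,P_T(i,k)^2e^{0.9\lambda\delta'}\big]\le e^{O(H)}.$$
Markov's inequality and a union bound over the pairs $(i,k)$ prove (ii), with additional failure probability at most $1/n$. The case $i=k$ is immediate. □

*Proof of Lemma 4.* Write $\operatorname{bl}(i)$ for the index of the block containing $i$. Put $\Lambda=\lambda h=H/\zeta^2$. Call a basis *greedy* if it minimizes $\sum_i\operatorname{bl}(i)$. For a greedy basis $T''$, the matrix $P_{T''}$ is block upper triangular and $L_{T''}=L_0$.

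*Step 1: $T$ is close to a greedy basis.* Among the bases containing $\partial T$, choose $T'$ to minimize $\sum_i\operatorname{bl}(i)$. Subject to this, minimize $j=|T\setminus T'|$.

If $k\in T'\setminus\partial T$ and $P_{T'}(k,i)\ne0$, then $\operatorname{bl}(i)\ge\operatorname{bl}(k)$. If moreover $k\in T'\setminus T$ and $i\in T\setminus T'$, the inequality is strict, since otherwise an exchange would reduce $j$.

Let $N$ be the submatrix of $P_T$ with rows $T\setminus T'$ and columns $T'\setminus T$. Its inverse is the submatrix of $P_{T'}$ with rows $T'\setminus T$ and columns $T\setminus T'$. Write $N=N_++N_-$, where $N_-$ contains the entries $(i,k)$ with $\operatorname{bl}(k)<\operatorname{bl}(i)$.

The matrix $N_+N^{-1}$ is strictly block upper triangular. Therefore
$$\det(N_-N^{-1})=\det(I-N_+N^{-1})=1,$$
and so $\det N=\det N_-$.

No row index of $N$ lies in $\partial T$. Thus every entry of $N_-$ has $c_i-c_k\ge\zeta h$. By Lemma 3(ii),
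$$e^{-O(dH)}\le\Big|\frac{\det V_{T'}}{\det V_T}\Big|=|\det N_-|\le\big(n\,e^{O(H)-0.45H/\zeta}\big)^j .$$
Hence $j=O(\zeta d)$.

For $k\in T'\setminus\partial T$, all blocks before that of $k$ lie in the span of $T'-k$. Run the greedy algorithm, examining the elements of $T'\setminus\partial T$ first within each block. It selects all of them. We obtain a greedy basis $T''$ with
$$j':=|T\setminus T''|\le j+|\partial T|.$$

*Step 2: The diagonal blocks are close.* The matrix $R=P_T-P_{T''}$ has rank at most $j'$. Indeed, it annihilates every $x$ for which $Vx$ lies in the span of $T\cap T''$.

Let $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values. The nonzero singular values of $P_T$ are at least $1$, and their product is $\sqrt{\det VV^\top}/|\det V_T|\le e^{O(dH)}$. The same holds for $P_{T''}$. The inequality $s_{2a-1}(R)\le s_a(P_T)+s_a(P_{T''})$ now gives
$$\prod_a(1+s_a(R))\le e^{O(dH)}.$$

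Restrict $R$ to the blocks whose indices lie in one residue class modulo $3$. Costs in different blocks of this class differ by more than $2h$. By Lemma 3(ii), the part below the block diagonal has norm at most $ne^{O(H)-0.9\Lambda}\le e^{-0.8\Lambda}$. Removing it leaves a block upper triangular matrix $R'$.

Suppose that the diagonal blocks of $R'$ have $k>j'$ singular values above $e^{-0.7\Lambda}$. Compress $R'$ to the corresponding left and right singular vectors. The result is a block triangular $k\times k$ matrix, and its determinant is at least $e^{-0.7\Lambda k}$ in absolute value. Consequently,
$$e^{-0.7\Lambda k}\le\prod_{a\le k}s_a(R')\le\prod_{a\le k}\big(s_a(R)+e^{-0.8\Lambda}\big)\le e^{O(dH)}e^{-0.8\Lambda(k-j')}.$$
Thus $k=O(j'+\zeta d)$.

Combining the three classes, the block-diagonal part of $R$ is a sum of two block-diagonal matrices. One has rank $k_0=O(|\partial T|+\zeta d)$, and the other has norm at most $e^{-0.7\Lambda}$.

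*Step 3: Passing to orthogonal projections.* Let $A$ and $A''$ be the block-diagonal parts of $P_T$ and $P_{T''}$, each conjugated as $X\mapsto\Delta(u')^{-1}X\Delta(u')$. They are idempotent, with row spaces $L_T\Delta(u')$ and $L_0\Delta(u')$.

Within a block, $\Delta(u')$ has condition number at most $e^{\Lambda/2+O(H)}$. So $A-A''$ is a matrix of rank $k_0$ plus a matrix of norm at most $1/d$. On a subspace of $L_T\Delta(u')$ of codimension at most $k_0$, every row vector $x$ therefore satisfies
$$\|x-xA''\|=\|x(A-A'')\|\le\|x\|/d .$$

Thus all but $k_0$ of the principal angles between the two row spaces have sine at most $1/d$. The trace norm of the difference of the projections is twice the sum of these sines. It is at most $2k_0+2$. □

### A.2 Proof from Section 5

*Proof of Lemma 7.* Define a unit vector $\psi\in\bigwedge^d\mathbb R^n$ by
$$\psi_T=\mathbf 1\{T\in\mathcal G_\ell\}\,\det V_T\,\sqrt{m^Tu^T\omega_{\ell,t}(s(T))/Z^*(u)} .$$
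Then $\psi_T^2=\nu(T)$.

Extend $f_1,\dots,f_d$ to an orthonormal basis $f_1,\dots,f_n$, with each vector supported in one block. For a $d$-set $I$, let $f_I$ be the corresponding wedge product. Write $\Pi_0=\Pi_0(u)$ and $\Pi_T=\Pi_T(u)$.

*Step 1: $\psi$ uses few directions outside $L_0\Delta(u)$.* For a $(d-1)$-set $J$ and a block $E$, let $\psi_{J,E}\in\mathbb R^E$ have entries $\langle\psi,e_i\wedge e_J\rangle$. Then
$$\sum_I|I\setminus[d]|\,\langle\psi,f_I\rangle^2=\sum_{J,E}\|\psi_{J,E}-\Pi_0\psi_{J,E}\|^2.\tag{14}$$
Both sides equal the sum, over $j>d$, of the squared norm of the contraction of $\psi$ with $f_j$.

For a nonzero $\psi_{J,E}$, let $\Pi$ be the $E$-block of $\Pi_T$, where $T$ is any basis with $T\setminus E=J\setminus E$. We bound the summand in (14) by
$$2\|\psi_{J,E}-\Pi\psi_{J,E}\|^2+2\|(\Pi-\Pi_0)\psi_{J,E}\|^2 .$$

The vector with entries $\det[v_i,V_J]\,\Delta(u)_{ii}$, $i\in E$, lies in the range of $\Pi$. If $J+i$ is good for some $i\in E$, then (5), (7) and (G2) show that $\psi_{J,E}$ agrees with a multiple of this vector up to coordinatewise factors $e^{O(\zeta)}$. Otherwise, all its nonzero entries come from bases that are not good. Each basis occurs in exactly $d$ pairs $(J,E)$. The first terms therefore sum to $O(\zeta^2d+d/n)$.

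For the second terms, fix $E$ and $A=J\setminus E$. Contraction with a unit vector does not increase the norm of an exterior tensor. Hence
$$\sum_{J:\,J\setminus E=A}\psi_{J,E}\psi_{J,E}^\top\preceq\nu(T\setminus E=A)\cdot\mathrm{Id}.$$
The second terms thus sum to at most
$$2\,\mathbb E_\nu\|\Pi_T-\Pi_0\|_F^2\le2\,\mathbb E_\nu\|\Pi_T-\Pi_0\|_*=O(\zeta d),$$
by Lemmas 3 and 4 and (6).

So (14) is $O(\zeta d)$. For some integer $k=O(\zeta d)$, at least $7/8$ of the squared norm of $\psi$ lies on sets $I$ with $|I\setminus[d]|\le k$.

*Step 2: Rounding the costs.* Put $\hat s(T)=b+1-\hat c(T)$, so that $0\le s(T)-\hat s(T)\le\zeta/\lambda$. Define $\hat\psi$ in the same way as $\psi$, but with $\omega_{\ell,t}(\hat s(T))$, and set $\hat\psi_T=0$ unless $|\hat s(T)/t-1|\le2C_0\zeta^3/H$.

The support of $\hat\psi$ contains every good basis. On this support, $\hat\psi_T=e^{O(\zeta)}\psi_T$ by (5). Therefore $\|\hat\psi-\psi\|^2=O(\zeta^2+1/n)$.

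At most $(n+1)^{2k}$ sets $I$ have $|I\setminus[d]|\le k$. One of them satisfies
$$|\langle\hat\psi,f_I\rangle|\ge e^{-O(kH)}.\tag{15}$$
This $I$ has exactly $g_C$ vectors in each cluster $C$, because $\hat\psi$ is supported on that profile.

*Step 3: Random perturbation.* Regard the permitted entries of $\Xi$ as variables, and put
$$Q(\Xi)=\sum_T\det(F+\Xi)_T\,\hat\psi_T .$$
This is the inner product of $\hat\psi$ with the wedge of the rows of $F+\Xi$. It is multi-affine and has degree at most $d$.

The profile of $I$ shows that $F$ omits at most $k$ of $f_1,\dots,f_d$. So some number $j\le2k$ of the vectors indexed by $I$ are not rows of $F$. Assign them, cluster by cluster, to the $j$ rows of $F$ that are not among the vectors indexed by $I$.

Consider the part of $Q$ that is linear in each of these $j$ rows of $\Xi$ and involves no other row. At the assigned unit vectors, it equals $\pm\langle\hat\psi,f_I\rangle$. By (15), some monomial of degree $j$ has a coefficient $\alpha_0$ with $|\alpha_0|\ge e^{-O(kH)}$.

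Let $Q^{(j)}$ be the homogeneous part of $Q$ of degree $j$, and fix all variables outside this monomial. The top coefficient of $Q^{(j)}$ in the remaining $j$ variables is still $\alpha_0$. For any $A\ne0$ and $A'$, at most one integer $\xi$ satisfies $|A\xi+A'|<|A|/2$. Induction over the $j$ variables gives
$$\Pr\big[|Q^{(j)}(\Xi)|\ge2^{-j}|\alpha_0|\big]\ge1-\frac{j}{4d}\ge\frac34 .$$

Assume that this event occurs. The polynomial $z\mapsto Q(z\Xi)$ has degree at most $d$, and its coefficient of $z^j$ is $Q^{(j)}(\Xi)$. Let $M$ be its maximum absolute value on $[-z_0,z_0]$.

Markov's polynomial inequality bounds its derivative on that interval by $d^2M/z_0$. Iterating gives $|Q^{(j)}(\Xi)|\le(d^2/z_0)^jM$. The derivative bound also shows that some point of $\mathcal Z$ attains at least $M/2$. For that point,
$$|Q(z\Xi)|\ge e^{-O(kH)}\ge e^{-O(\epsilon d)}.$$

*Step 4: The value of the surrogate.* Put $\varphi_T=\det(F+z\Xi)_T$. Each row of $F+z\Xi$ has norm at most $1+1/d$, so Hadamard's inequality gives $\sum_T\varphi_T^2\le e^2$.

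Split $Q(z\Xi)$ according to the level $\hat c(T)$. The factor $\omega_{\ell,t}(\hat s(T))$ is constant on each level and is at most $e^{O(\epsilon d)}$. Every level that occurs has $\hat s(T)>0$. So some level $\kappa<b+1$ satisfies $A_1^2\ge e^{-O(\epsilon d)}Z^*(u)$, where
$$A_1=\sum_{\hat c(T)=\kappa}\varphi_T\det V_T\sqrt{m^Tu^T}=\sum_{\hat c(T)=\kappa}y^T\det\Phi_T\det V_T .$$
By (3),
$$A_2=\sum_{\hat c(T)=\kappa}y^T\frac{(\det\Phi_T)^2}{m^T}=\sum_{\hat c(T)=\kappa}\varphi_T^2\,\frac{u^T}{y^T}\le e^{O(\epsilon d)}.$$

These identities refer to $\Phi$ before rounding. All its entries are at most $e^{O(H)}$ in absolute value, and $Z^*(u)\ge e^{-O(dH)}$. Rounding to polynomially many bits therefore preserves both bounds. Finally,
$$\tilde p(y)=\max_\alpha\,(2\alpha A_1-\alpha^2A_2)=A_1^2/A_2\ge e^{-O(\epsilon d)}Z^*(u).\qquad\square$$
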